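\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Ordering the Singular Vectors of Averaged\\ Random Sketches by a Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized singular value decomposition (SVD) projects a matrix onto the range
of a Gaussian sketch. Chen, Chang, Huang, Chen, Lin, and Wang showed that the
expected projection matrix has the true left singular vectors as eigenvectors,
with eigenvalues that lie in $(0,1)$ and follow the strict order of the singular
values. This is the key theorem behind their integrated SVD. We give a short
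geometric proof of it. To compare two singular vectors, we exhibit a linear
contraction that carries one to the other and preserves the distribution of the
sketched subspace. A contraction cannot increase the distance from a point to a
subspace, and the ordering follows. No matrix is inverted, and no auxiliary
lemma is needed. The proof covers every power exponent, allows repeated and zero
singular values, and also yields a lower bound on the eigenvalue gaps.
\end{abstract}

\section{Introduction}

Low-rank approximation of a large data matrix is usually based on its singular
value decomposition (SVD). For a real $m\times n$ matrix, write
\begin{equation}\label{eq:svd}
\bm A=\bm U\bm\Sigma\bm V^\top ,
\end{equation}
where $\bm U=[\bm u_1,\dots,\bm u_m]$ and $\bm V$ are orthogonal and the singular
values are $\sigma_1\ge\dots\ge\sigma_m\ge0$. Randomized SVD \cite{HMT,RST}
approximates the leading part of \eqref{eq:svd} inside a random subspace with
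orthonormal basis $\bm Q$. The integrated SVD of Chen et al.\ \cite{iSVD} draws
many such subspaces and averages their projection matrices. Its justification
is \cite[Theorem 2.1]{iSVD}: the eigenvectors of $E(\bm Q\bm Q^\top)$ are
$\bm u_1,\dots,\bm u_m$, in the correct order.

The expected projection matrix has been studied in several settings. That it is
diagonal in the basis $\bm U$ is a standard consequence of sign symmetry, with
versions in covariance estimation \cite{MTS}, compressed regression \cite{THM},
and sketch-and-project solvers \cite{DR}. The difficulty lies in the strict
ordering of the eigenvalues. For a sketch with one column, the ordering is a
known property of the spatial sign covariance matrix \cite{DTV}. For general
sketches, the only proof we know is that of \cite[Appendix A.1]{iSVD}, presented
again in \cite{CHW}. It computes with inverse Gram matrices through the
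Sherman--Morrison--Woodbury identity. Related monotonicity results compare the
accuracy of randomized SVD on two different input matrices \cite{WT,WC}.

We study the sketched subspace itself instead of a formula for its projection
matrix. The results are the following.
\begin{itemize}
\item We prove the theorem of \cite{iSVD} in full (Theorem~\ref{thm:main}). The
ordering comes from a single comparison of distances,
inequality~\eqref{eq:key}.
\item The same comparison bounds the eigenvalue gaps from below
(Theorem~\ref{thm:gap}).
\item Since ties and zeros among the singular values are allowed, the consistency
of the integrated subspace follows from one gap in the spectrum of $\bm A$
(Theorem~\ref{thm:cons}).
\end{itemize}

Section~\ref{sec:main} states the theorem, illustrates the contraction, and
relates it to earlier arguments. Section~\ref{sec:stat} records two consequences,
and Section~\ref{sec:con} concludes. The proofs are in the Appendix. The whole
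proof of the main theorem is Appendix~\ref{a:main}.

Vectors and matrices are set in bold face. We write $\|\cdot\|$ for the Euclidean
norm, $\|\cdot\|_F$ for the Frobenius norm, and $\stackrel{d}{=}$ for equality in
distribution. If $m>n$, we put $\sigma_j=0$ for $j>n$.
Table~\ref{tab:notation} lists the other symbols.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
$r$ & Rank of $\bm A$\\
$\ell\ge1$, $q\ge0$ & Number of sketch columns and power exponent (integers)\\
$\bm\Omega$ & An $n\times\ell$ matrix with i.i.d.\ standard Gaussian entries\\
$\bm e_j$ & The $j$th coordinate vector of $\R^m$\\
$\dist(\bm x,\cL)$ & Euclidean distance from $\bm x$ to a subspace $\cL$\\
\hline
\end{tabular}
\caption{List of symbols.}\label{tab:notation}
\end{table}

\section{Singular Vectors via Averaged Random Sketches}\label{sec:main}

\subsection{The Population Average}

Let the columns of $\bm Q$ be an orthonormal basis for the range of the sketch
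\begin{equation}\label{eq:sketch}
\bm Y=(\bm A\bm A^\top)^q\bm A\bm\Omega .
\end{equation}
The following theorem describes the mean of the projection matrix
$\bm Q\bm Q^\top$. It is proved in Appendix~\ref{a:main}.

\begin{thm}[Spectrum of the expected projection]\label{thm:main}
Let $\ell<r$, and define $\bm\Lambda$ by
\[
E(\bm Q\bm Q^\top)=\bm U\bm\Lambda\bm U^\top .
\]
Then
\begin{enumerate}
\item[(a)] $\bm\Lambda$ is diagonal, say $\bm\Lambda=\diag(\lambda_1,\dots,\lambda_m)$;
\item[(b)] $0<\lambda_j<1$ if $\sigma_j>0$, and $\lambda_j=0$ if $\sigma_j=0$;
\item[(c)] $\lambda_i>\lambda_j$ if $\sigma_i>\sigma_j$, and
$\lambda_i=\lambda_j$ if $\sigma_i=\sigma_j$.
\end{enumerate}
\end{thm}

For $\ell<r=m$, every $\lambda_j$ lies in $(0,1)$, and strictly decreasing
singular values give strictly decreasing $\lambda_j$. This is
\cite[Theorem 2.1]{iSVD}. The condition $\ell<r=m$ is implicit there, and it is
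necessary for all $\lambda_j$ to lie in $(0,1)$. Indeed, a zero singular value
gives $\lambda_j=0$. Moreover, if $r\le\ell$, the $\ell$ independent Gaussian
columns of $\bm Y$ span the range of $\bm A$ almost surely, so that
\begin{equation}\label{eq:trivial}
\bm\Lambda=\diag(\bm I_r,\bm 0)\qquad(r\le\ell).
\end{equation}
Thus Theorem~\ref{thm:main} and \eqref{eq:trivial} cover every matrix and every
sketch size.

\subsection{A Contraction of the Sketched Subspace}

A small example shows the idea behind (c). Take $\bm A=\diag(4,2,1)$ and $q=0$,
and let $\cL$ be the range of $\bm Y$. Then $1-\lambda_j$ is the mean squared
distance from $\bm e_j$ to $\cL$. Each column of $\bm Y$ has the form
$(4g_1,2g_2,g_3)$ with independent standard Gaussian $g_1,g_2,g_3$. The map
$\bm T(x_1,x_2,x_3)=(x_2,\,x_1/4,\,x_3/2)$ acts on this column by
\[
\bm T(4g_1,\,2g_2,\,g_3)=\tfrac12\,(4g_2,\,2g_1,\,g_3).
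\]
Exchanging $g_1$ and $g_2$ does not change the distribution, and the factor
$\frac12$ does not change a span. Hence $\bm T\cL\stackrel{d}{=}\cL$. But $\bm T$
is a contraction with $\bm T\bm e_2=\bm e_1$, so $\bm e_1$ is at least as close to
$\bm T\cL$ as $\bm e_2$ is to $\cL$. This gives $\lambda_1\ge\lambda_2$. The
general proof is the same, and part (b) makes the inequality strict.

\subsection{Remarks on Earlier Arguments}

First, the proof in \cite{iSVD,CHW} writes each diagonal entry of the projection
matrix as a quadratic form in an inverse Gram matrix. One rank-one update removes
the row in question from the Gram matrix. A second compares the resulting
inverses before and after two Gaussian rows are exchanged. Strictness requires,
in addition, that a bilinear form in one of these inverses be nonzero almost
surely. Inequality~\eqref{eq:key} replaces all four steps.

Second, several ingredients have earlier sources. The sign change in part (a) is
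the argument of \cite{iSVD}; see also \cite{MTS}. The idea of exchanging two rows
is also from \cite{iSVD}. That the span of Gaussian vectors depends on their
covariance only up to scale is well known \cite{AMR}. The closest geometric
precedent is \cite[Lemma 2.5]{WC}, where Witten and Cand\`es show, by
differentiation and a reduction to one column, that shrinking a diagonal input
matrix shrinks its sketching residual. The non-strict form of \eqref{eq:key}
could be derived from their lemma, although we do not use it. What we add is the
combination of the exchange and a rescaling into one contraction that preserves
the distribution of the subspace, and the observation that strictness then
follows from (b).

\section{Statistical Consequences}\label{sec:stat}

The two results in this section are not needed for Theorem~\ref{thm:main}.

\medskip\noindent
{\bf Eigenvalue gaps.} Measuring how much the contraction shortens a vector makes
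(c) quantitative. See Appendix~\ref{a:gap}.

\begin{thm}[Gap bound]\label{thm:gap}
Let $\ell<r$ and $\sigma_i>\sigma_j>0$, and put $p_j=\|\bm Q^\top\bm u_j\|^2$. Then
\[
\lambda_i-\lambda_j\ \ge\
\bigl\{1-(\sigma_j/\sigma_i)^{4q+2}\bigr\}\,E\{p_j(1-p_j)\}\ >\ 0 .
\]
\end{thm}

\noindent
{\bf Consistency.} Let $\bm Q_{[1]},\bm Q_{[2]},\dots$ be independent copies of
$\bm Q$. The integrated basis $\overline{\bm Q}$ of \cite{iSVD} minimizes
\begin{equation}\label{eq:int}
\sum_{t=1}^N\bigl\|\bm Q_{[t]}\bm Q_{[t]}^\top-\bm W\bm W^\top\bigr\|_F^2
\end{equation}
over all $\bm W\in\R^{m\times\ell}$ with orthonormal columns. Let
$\widehat{\bm u}_j$ be the $j$th left singular vector of
$\overline{\bm Q}\,\overline{\bm Q}^\top\bm A$, and let
$\bm U_\ell=[\bm u_1,\dots,\bm u_\ell]$. The next statement contains
\cite[Theorem 4.3]{iSVD} and is proved in Appendix~\ref{a:cons}.

\begin{thm}[Consistency of the integrated SVD]\label{thm:cons}
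Let $\ell<m$ and $\sigma_\ell>\sigma_{\ell+1}$. Then
$\overline{\bm Q}\,\overline{\bm Q}^\top\to\bm U_\ell\bm U_\ell^\top$ almost surely
as $N\to\infty$. If also $\sigma_1>\dots>\sigma_\ell$, then
$|\widehat{\bm u}_j^\top\bm u_j|\to1$ almost surely for each $j\le\ell$.
\end{thm}

\section{Conclusions}\label{sec:con}

Two linear maps that preserve the distribution of the sketched subspace explain
why averaging recovers the singular vectors. A reflection identifies the
eigenvectors of the expected projection matrix, and a contraction orders its
eigenvalues. A natural next step is to estimate $E\{p_j(1-p_j)\}$ in terms of the
singular values. With Theorem~\ref{thm:gap}, this would give an explicit number
of sketches sufficient for a prescribed accuracy.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
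\setcounter{equation}{0}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

\begin{proof}
Put $\bm Z=\bm U^\top\bm Y=(\bm\Sigma\bm\Sigma^\top)^q\bm\Sigma\,\bm V^\top\bm\Omega$.
Since $\bm V^\top\bm\Omega\stackrel{d}{=}\bm\Omega$, the entries of $\bm Z$ are
independent centered Gaussians, with standard deviation $d_j=\sigma_j^{2q+1}$ in
row $j$. Let $\cL$ be the range of $\bm Z$. The orthogonal projection onto $\cL$
is $\bm P=\bm U^\top\bm Q\bm Q^\top\bm U$, so
\[
\bm\Lambda=E(\bm P),\qquad
P_{jj}=\|\bm P\bm e_j\|^2=1-\dist(\bm e_j,\cL)^2 .
\]

(a) \emph{The off-diagonal entries vanish.}
Negating row $i$ of $\bm Z$ preserves its distribution. It reflects $\cL$ in the
$i$th coordinate, and so negates $P_{ij}$ for $j\ne i$. Hence $E(P_{ij})=0$.

\smallskip
(b) \emph{The diagonal entries lie between zero and one.}
If $\sigma_j=0$, then row $j$ of $\bm Z$ is zero and $P_{jj}=0$. Let $\sigma_j>0$.
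Almost surely, row $j$ is nonzero and the other rows span $\R^\ell$, because
$r-1\ge\ell$ of them are nondegenerate Gaussian vectors. The first fact says that
$\bm e_j$ is not orthogonal to $\cL$. The second gives $\bm e_j\notin\cL$, since
$\bm Z\bm c=\bm e_j$ would force $\bm c=\bm 0$. Hence $0<P_{jj}<1$ almost surely,
and $0<\lambda_j<1$.

\smallskip
(c) \emph{The diagonal entries are ordered.}
Let $i\ne j$ and $\sigma_i\ge\sigma_j$. By (b), we may assume $\sigma_j>0$. Put
$\rho=d_j/d_i\in(0,1]$ and define a linear map by
\[
\bm T\bm e_j=\bm e_i,\qquad
\bm T\bm e_i=\rho^2\bm e_j,\qquad
\bm T\bm e_s=\rho\,\bm e_s\quad(s\ne i,j).
\]
It permutes the coordinates and scales them by factors at most one, so it is a
contraction. The entries of $\bm T\bm Z$ are independent centered Gaussians, with
standard deviations $d_j=\rho d_i$ in row $i$, $\rho^2d_i=\rho d_j$ in row $j$, and
$\rho d_s$ in every other row $s$. Thus $\bm T\bm Z\stackrel{d}{=}\rho\bm Z$, and
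so $\bm T\cL\stackrel{d}{=}\cL$.

Let $\bm x=\bm e_j-\bm P\bm e_j$. Since
$\bm e_i-\bm T\bm x=\bm T\bm P\bm e_j\in\bm T\cL$,
\begin{equation}\label{eq:key}
\dist(\bm e_i,\bm T\cL)\ \le\ \|\bm T\bm x\|\ \le\ \|\bm x\|\ =\ \dist(\bm e_j,\cL).
\end{equation}
Squaring and taking expectations gives $1-\lambda_i\le1-\lambda_j$. If
$\sigma_i=\sigma_j$, exchanging $i$ and $j$ gives equality.

If $\sigma_i>\sigma_j$, then $\rho<1$, so $\|\bm T\bm x\|<\|\bm x\|$ unless $\bm x$
is a multiple of $\bm e_j$. In that event $\bm e_j$ is an eigenvector of the
projection $\bm P$, so $P_{jj}\in\{0,1\}$, which has probability zero by the
proof of (b). Hence $\lambda_i>\lambda_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{a:gap}

\begin{proof}
In the notation of Appendix~\ref{a:main}, $p_j=P_{jj}$ and
$x_j=\|\bm x\|^2=1-p_j$. Therefore
\[
\|\bm x\|^2-\|\bm T\bm x\|^2\ \ge\ (1-\rho^2)\bigl(\|\bm x\|^2-x_j^2\bigr)
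=(1-\rho^2)\,p_j(1-p_j).
\]
Take expectations, using $E\|\bm x\|^2=1-\lambda_j$ and, by \eqref{eq:key},
$E\|\bm T\bm x\|^2\ge1-\lambda_i$. The bound is positive because $0<p_j<1$ almost
surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{a:cons}

\begin{proof}
Here $r\ge\ell$. By Theorem~\ref{thm:main}, or by \eqref{eq:trivial} if $r=\ell$,
the $\lambda_j$ are non-increasing and $\gamma=\lambda_\ell-\lambda_{\ell+1}>0$.
The rest is a standard perturbation argument; compare \cite{VL}. Write
\[
\bm M=\bm U\bm\Lambda\bm U^\top,\quad
\bm M_N=\frac1N\sum_{t=1}^N\bm Q_{[t]}\bm Q_{[t]}^\top,\quad
\bm\Pi=\bm U_\ell\bm U_\ell^\top,\quad
\bm\Pi_N=\overline{\bm Q}\,\overline{\bm Q}^\top,
\]
and let $\delta=\|\bm\Pi-\bm\Pi_N\|_F$. The numbers
$h_j=\bm u_j^\top\bm\Pi_N\bm u_j$ lie in $[0,1]$ and sum to $\ell$, and
$\delta^2/2=\sum_{j\le\ell}(1-h_j)=\sum_{j>\ell}h_j$. Expanding the squares in
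\eqref{eq:int} shows that $\tr(\bm M_N\bm\Pi_N)\ge\tr(\bm M_N\bm\Pi)$. Hence
\begin{align*}
\frac{\gamma\delta^2}{2}
&\le\sum_{j\le\ell}\lambda_j(1-h_j)-\sum_{j>\ell}\lambda_jh_j
 =\tr\{\bm M(\bm\Pi-\bm\Pi_N)\}\\
&\le\tr\{(\bm M-\bm M_N)(\bm\Pi-\bm\Pi_N)\}
 \le\delta\,\|\bm M-\bm M_N\|_F .
\end{align*}
So $\delta\le2\|\bm M-\bm M_N\|_F/\gamma$, which tends to zero almost surely by
the strong law of large numbers.

It follows that
$\bm\Pi_N\bm A\bm A^\top\bm\Pi_N\to\sum_{j\le\ell}\sigma_j^2\bm u_j\bm u_j^\top$
almost surely. If $\sigma_1>\dots>\sigma_\ell$, the $\ell$ leading eigenvalues of
the limit are simple. The eigenprojection of a simple eigenvalue depends
continuously on a symmetric matrix, so
$\widehat{\bm u}_j\widehat{\bm u}_j^\top\to\bm u_j\bm u_j^\top$, that is,
$|\widehat{\bm u}_j^\top\bm u_j|\to1$.
\end{proof}

\end{document}
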